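# Learning Via Costs to Move: Undecidability of the Selected Equilibrium under Polynomial and Doubling Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Caruso, Ceparano and Morgan select a Subgame Perfect Nash Equilibrium (SPNE) of a Stackelberg game by a learning procedure with vanishing costs to move. We show that their existence theorem has no effective version for either of the two parameter sequences used in their examples. When the follower's parameters are $\gamma_n=n+1$, or any positive power of $n+1$, no algorithm locates the selected action of the leader with error less than $1/2$. This holds even for bilinear payoffs on rational polytopes, and even when the procedure is known to converge. For $\gamma_n=2^n$ the selected action is likewise uncomputable in games with polynomial payoffs. In contrast, an outcome selected by Tikhonov regularization is computable in all these games. In finite games where the follower starts from the uniform strategy, the leader's selected payoff is computable. However, for payoffs in $[0,1]$ it is NP-hard to approximate within any constant less than $1/2$, whatever the parameters.

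**Keywords:** Stackelberg game; subgame perfect Nash equilibrium; selection; cost to move; proximal point method; undecidability; Hilbert's tenth problem.

## 1 Introduction

We deal with Stackelberg games $\Gamma=(X,Y,L,F)$. A leader picks $x\in X$, a follower observes $x$ and picks $y\in Y$, and they receive $L(x,y)$ and $F(x,y)$ respectively. A pair $(\bar x,\bar\varphi)$ is an SPNE if $\bar\varphi(x)$ maximizes $F(x,\cdot)$ for every $x$ and $\bar x$ maximizes $L(\cdot,\bar\varphi(\cdot))$. Its *outcome* is $(\bar x,\bar\varphi(\bar x))$.

A game in which the follower has several best replies may have many SPNEs. Caruso, Ceparano and Morgan [4] select one by letting the players revise their strategies repeatedly. At each revision they pay quadratic costs to move, with weights $1/(2\beta_n)$ and $1/(2\gamma_n)$ tending to zero. The limit points of play are SPNE outcomes [4, Theorem 3.1 and Remark 3.4]. The method is proposed as a constructive one, and it is illustrated with $\gamma_n=n+1$ and $\gamma_n=2^n$.

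One would like to complete this theorem with an error bound, a stopping rule, or some other way of finding the selected equilibrium. We prove the following.

1. For $\gamma_n=n+1$, and for a class of sequences of polynomial growth, the selection is undecidable in *bilinear* games on polytopes (Theorem 3.1 and Corollary 3.1). The leader may keep his initial action for longer than any computable bound and then leave it for good.
2. For $\gamma_n=2^n$ the selection is undecidable in games with polynomial payoffs (Theorem 3.2).
3. In finite games with a uniform initial strategy for the follower, the leader's selected payoff is computable. Yet for every choice of parameters it is NP-hard to tell whether this payoff is almost the largest or almost the smallest entry of his matrix (Theorem 4.1).

The undecidability is caused by the learning process. In the same games, an outcome selected by the Tikhonov method of Morgan and Patrone [15] is computable (Proposition 4.1).

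Later work on constructing SPNEs includes [5] and the survey [6]. We know of no earlier computational lower bound for the procedure of [4]. The closest results are the PSPACE-completeness of the equilibria selected by homotopy methods [9] and of the solution selected by Dantzig's simplex rule [8]. Hardness of polynomial bilevel programs is studied in [3], and hardness of Stackelberg games with risk measures in [17]. Reachability questions for replicator dynamics are undecidable because a single orbit can simulate a Turing machine [1]. Our mechanism is different. In Theorem 3.1 the follower's reply to each fixed action is explicit and eventually constant, and the difficulty lies in the leader's comparison of these replies.

We reduce from Hilbert's tenth problem [14] and use two familiar ideas from logic. A slowly varying discrete set resembles the integers under magnification (see [12]), and second differences encode multiplication (see [16]).

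Section 2 recalls the procedure and introduces a three-dimensional polytope that detects its steps. Section 3 contains the undecidability results. Section 4 treats Tikhonov regularization and finite games, and Section 5 concludes. Three computations are given in the Appendix.

## 2 The procedure and a detector of its steps

Let $(\beta_n)_{n\ge0}$ and $(\gamma_n)_{n\ge0}$ be positive sequences tending to $+\infty$. Given an initial point $(\bar x_0,\bar y_0)$, put $\varphi_0\equiv\bar y_0$. For $n\ge1$, Procedure $(\mathcal{CM})$ of [4] defines

$$\{\varphi_n(x)\}=\operatorname*{Arg\,max}_{y\in Y}\Big[F(x,y)-\frac{\|y-\varphi_{n-1}(x)\|^2}{2\gamma_{n-1}}\Big],\qquad \bar x_n\in\operatorname*{Arg\,max}_{x\in X}\Big[\Lambda_n(x)-\frac{\|x-\bar x_{n-1}\|^2}{2\beta_{n-1}}\Big],$$

where $\Lambda_n(x):=L(x,\varphi_n(x))$ and the norms are Euclidean. A *run* is any admissible choice of $(\bar x_n)_n$. A *selected outcome* is a cluster point of $(\bar x_n,\varphi_n(\bar x_n))_n$ along a run.

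**Definition 2.1** A game is *polynomial* if $X$ and $Y$ are nonempty rational polytopes, $L$ and $F$ are polynomials with rational coefficients, and $F(x,\cdot)$ is concave on $Y$ for every $x\in X$. It is *bilinear* if, moreover, $L$ and $F$ are affine in each of $x$ and $y$ separately.

Polynomial games belong to the class $\mathcal G$ of [4]. So the procedure is well defined and each $\varphi_n$ is continuous [4, Proposition 2.1]. In all algorithmic statements the parameter sequences are fixed, and the input is a game with a rational initial point.

**Lemma 2.1** (on the leader's moves). *Along every run:*

*(i) if $\Lambda_n\le0$ on $X$ and $\Lambda_n(\bar x_0)=0$ for $1\le n\le N$, then $\bar x_n=\bar x_0$ for $n\le N$;*

*(ii) $\max_X\Lambda_n-\Lambda_n(\bar x_n)\to0$.*

*Proof.* In (i), by induction, staying yields $0$ and every move yields less. The difference in (ii) lies between $0$ and $(\operatorname{diam}X)^2/(2\beta_{n-1})$. □

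Put $A_0:=0$, $A_n:=\gamma_0+\dots+\gamma_{n-1}$ and

$$\pi_n(u):=\min_{0\le j\le n}|1-A_ju|\in[0,1].$$

Thus $\pi_n(u)=0$ exactly when $u\in\{1/A_1,\dots,1/A_n\}$. A follower with a linear payoff can compute this function. Let

$$c:=(2,-1,1),\qquad q^0:=(-2,0,0),\qquad \ell(q):=q_3-q_1-q_2-1,$$

$$Q:=\{q\in[-4,4]^3:\ q_2\ge0,\ q_2\ge q_1,\ c\cdot q\le4\}.$$

**Lemma 2.2** (on the detector). *Let $u\ge0$ satisfy*

$$A_ju\le1\ \Longrightarrow\ A_{j+1}u\le3\qquad\text{for all }j\ge0.\tag{1}$$

*Let $q^n:=\operatorname{Proj}_Q(q^{n-1}+\gamma_{n-1}uc)$ be the follower's iterates for the payoff $u\,c\cdot q$ on $Q$. Then $\ell(q^n)=\pi_n(u)$ for every $n$. Moreover, $q^n$ no longer changes once $A_nu\ge4$.*

The proof is a direct computation, given in the Appendix. Below, $Y$ will be a product of blocks and $F$ a sum with one term for each block. The follower then updates each block separately.

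**Definition 2.2** A *normal system* $\mathcal E$ in the unknowns $z_1,\dots,z_m$ consists of the equation $z_1=1$ and finitely many equations of the forms $z_i+z_j=z_l$ and $z_iz_j=z_l$. With each product $z_iz_j=z_l$, it must contain a *companion* equation $z_i+z_j=z_s$ and two equations with left-hand sides $z_s+z_s$ and $z_l+z_l$. A *solution* is a solution in nonnegative integers.

By the Davis–Putnam–Robinson–Matiyasevich theorem, no algorithm decides whether an integer polynomial has a zero in nonnegative integers [14]. Such an equation becomes a normal system as follows. Write it as an equality between polynomials with positive coefficients, name all intermediate sums and products, and add the required extra equations with new unknowns on the right. Hence *solvability of normal systems is undecidable*.

## 3 Undecidability results

For $k\ge1$ define

$$\sigma_k:=1/A_k,\qquad d_k:=\sigma_k-\sigma_{k+1},\qquad e_k:=d_k-d_{k+1},\qquad f_k:=e_k-e_{k+1}.$$

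We use the following condition of polynomial growth.

$(\mathcal P)$ There are $a>1$ and $\kappa>0$ such that $k^{a+3}f_k\to\kappa$.

It holds for $\gamma_n=(n+1)^p$ with any real $p>0$, and for every positive nonconstant polynomial in $n$ (see the Appendix).

**Theorem 3.1.** *Assume $(\mathcal P)$. From a normal system $\mathcal E$ one can compute a bilinear game and an initial point, with $\bar x_0=0$, such that the following holds for every $(\beta_n)_n$ and every run. Here $\zeta_n$ is the first coordinate of $\bar x_n$.*

*(i) If $\mathcal E$ has no solution with $\max_iz_i\le N$, then $\bar x_n=0$ for all $n\le N$. If $\mathcal E$ has no solution at all, the leader's selected payoff is $0$.*

*(ii) If $\mathcal E$ has a solution, then $\zeta_n=1$ for all large $n$, and the leader's selected payoff is positive.*

*(iii) The sequence $(\bar x_n,\varphi_n(\bar x_n))_n$ converges.*

**Interpretation of the construction** The leader represents an integer $z$ by the number $\sigma_{K+z}$, for a large base $K$ of his choice. Detectors fine him unless his coordinates are terms of $(\sigma_k)_k$. One more detector rewards him only if the numbers representing $0$ and $1$ are *consecutive* terms. The arithmetic is checked by linear inequalities, thanks to the identity

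$$\sigma_K-\sigma_{K+z}-\sigma_{K+z'}+\sigma_{K+z+z'}=\sum_{r=0}^{z-1}\sum_{r'=0}^{z'-1}e_{K+r+r'},\tag{2}$$

whose right-hand side is approximately $zz'e_K$. The same identity holds with $(d,f)$ in place of $(\sigma,e)$. Testing every sum on both $\sigma$ and $d$ forces the integers to be small enough for the approximation to be reliable.

*Proof.* **Step 1: constants.** Summing $(\mathcal P)$ three times shows that $\sigma_k,d_k,e_k,f_k$ are asymptotic to positive multiples of $k^{-a},k^{-a-1},k^{-a-2},k^{-a-3}$. It also gives

$$ke_k/d_k\to a+1,\qquad kf_k/e_k\to a+2,\qquad \sigma_kd_k/e_k\to0,$$

the last limit because $a>1$. We can therefore fix a small rational $\eta$ with $0<\eta<1/(40(a+3))$, and then an integer $K_0\ge1/\eta$, such that the following holds for all $K\ge K_0$. Here $J_K:=\{k:|k-K|\le10\eta K\}$.

(a) Each of $\sigma,d,e,f$ is positive on $J_K$ and varies there by a factor of at most $1.01$.

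(b) For all $j,k\in J_K$, we have $|Ke_j/d_k-(a+1)|\le\frac14$ and $|Kf_j/e_k-(a+2)|\le\frac14$.

(c) $\sigma_Kd_K\le\eta e_K/100$ and $e_K\le d_K$.

(d) If $\sigma_k\ge(1-2\eta)\sigma_K$, then $k\le(1+3\eta)K$. If $\sigma_k\le(1+2\eta)\sigma_K$, then $k\ge(1-3\eta)K$.

Next fix a positive rational $\theta\le\min\{\eta/4,\ \gamma_0,\ \sigma_{K_0}/2\}$ such that (1) holds for all $u\in[0,\theta]$. This is possible since $A_{j+1}/A_j\to1$. The game will depend on $(\gamma_n)_n$ only through $\eta$ and $\theta$, and these do not depend on $\mathcal E$.

**Step 2: the game.** An action of the leader is $x=(\zeta,u_0,u_0',\dots,u_m,u_m')$. We abbreviate

$$v_i:=u_i-u_i',\qquad \tilde u:=(u_0+u_0')/2.$$

The polytope $X$ is defined by $0\le\zeta\le1$ and the following constraints.

(C1) $u_1=u_0'$, and $0\le(1-\eta)u_0\le u_i'\le u_i\le u_0\le\theta$ for all $i$.

(C2) $v_0/2\le v_i\le3v_0/2$ for all $i$.

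(C3) For each equation $z_i+z_j=z_l$,
$$|u_0-u_i-u_j+u_l|\le\eta v_0,\qquad|v_0-v_i-v_j+v_l|\le\eta(v_0-v_1).$$

(C4) For each equation $z_iz_j=z_l$, with companion $z_i+z_j=z_s$,
$$|(u_0-u_i-u_j+u_s)-(v_0-v_l)|\le(v_0-v_1)/2.$$

Note that $0\in X$. Let $Y:=[0,1]\times Q^{2m+3}$, with elements $y=(b,\tilde q,q_{(0)},q_{(0)}',\dots,q_{(m)},q_{(m)}')$, and set

$$F:=\frac2\theta(1-\zeta)b+\tilde u\,c\cdot\tilde q+\sum_{i=0}^m\big(u_i\,c\cdot q_{(i)}+u_i'\,c\cdot q_{(i)}'\big),$$

$$L:=u_0\big(\ell(\tilde q)-b\big)-\frac{v_0}3-2\zeta\sum_{i=0}^m\big(\ell(q_{(i)})+\ell(q_{(i)}')\big).$$

The game is bilinear. Take $\bar x_0=0$ and $\bar y_0=(0,q^0,\dots,q^0)$. By Lemma 2.2,

$$\Lambda_n(x)=u_0\big(\pi_n(\tilde u)-b_n\big)-\frac{v_0}3-2\zeta R_n,\tag{3}$$

where

$$b_n:=\min\{1,\ 2A_n(1-\zeta)/\theta\},\qquad R_n:=\sum_{i=0}^m\big(\pi_n(u_i)+\pi_n(u_i')\big).$$

In particular $\Lambda_n(0)=0$.

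**Step 3: a solution yields a positive payoff.** Let $z$ be a solution and put $z_0:=0$. Take $\zeta=1$, $u_i=\sigma_{K+z_i}$ and $u_i'=\sigma_{K+z_i+1}$. Then $v_i=d_{K+z_i}$ and $v_0-v_1=e_K$.

Let $K\to\infty$ with $z$ fixed. Constraints (C1) and (C2) eventually hold. By (2), the left-hand sides in (C3) are $O(e_K)=o(d_K)$ and $O(f_K)=o(e_K)$. The left-hand side in (C4) is $|z_iz_j-z_l+o(1)|\,e_K=o(e_K)$. So $x\in X$ for some large $K$, which we fix.

For $n\ge K+1+\max_iz_i$ we have $R_n=0$, $b_n=0$ and $\pi_n(\tilde u)=A_Kd_K/2$. Hence

$$\Lambda_n(x)=d_K/6>0\qquad\text{for all large }n.\tag{4}$$

**Step 4: a positive payoff yields a solution.** Suppose that $\Lambda_n(x)>0$ for some $n\ge1$ and $x\in X$. We construct a solution with all $z_i\le n$.

By (3) we have $b_n<1$. Since $\theta\le A_n$, this gives $\zeta>1/2$, and so

$$R_n+v_0/3<u_0\,\pi_n(\tilde u)\le\theta.\tag{5}$$

For each $w$ among the $u_i,u_i'$ there is thus an index $k(w)\in\{1,\dots,n\}$ with

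$$|w-\sigma_{k(w)}|=\sigma_{k(w)}\pi_n(w)\le\sigma_{k(w)}R_n\le\theta\sigma_{k(w)}.\tag{6}$$

Put $K:=k(u_0)$. Then $\sigma_K\le2\theta$, so $K\ge K_0$. By (C1) and (6), the numbers $\sigma_{k(w)}/\sigma_K$ and $\tilde u/\sigma_K$ lie in $[1-2\eta,1+2\eta]$. In particular $|k(w)-K|\le3\eta K$ by (d).

*The errors are small.* If $\tilde u<\sigma_n$, then
$$\pi_n(\tilde u)=1-A_n\tilde u\le1-A_nu_0'=\pi_n(u_0')\le R_n,$$
contrary to (5). Also $\tilde u\le\theta<\sigma_1$. Therefore $\sigma_{j+1}\le\tilde u\le\sigma_j$ for some $1\le j<n$, and $j,j+1\in J_K$ by (d). It follows that $\pi_n(\tilde u)\le d_j/(2\sigma_{j+1})$. Now (5), (6) and (a) give

$$R_n+v_0/3<0.52\,d_K.\tag{7}$$

Inserting this in (6) and using (a) and (c), we obtain

$$|w-\sigma_{k(w)}|\le\omega:=\eta e_K/100\le\eta d_K/100.$$

*The indices are consecutive.* Each $v_i$ is within $2\omega$ of $(k(u_i')-k(u_i))\bar d$, for some $\bar d\in[0.99d_K,1.01d_K]$. By (7), $0\le v_0<1.56\,d_K$. Hence $k(u_0')\in\{K,K+1\}$.

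If $k(u_0')=K$, then $\pi_n(\tilde u)\le|1-A_K\tilde u|\le R_n$, again contrary to (5). So $k(u_0')=K+1$. Then (C2) forces $k(u_i')=k(u_i)+1$ for every $i$.

Define $z_i:=k(u_i)-K$. By (C1) and the bound on $\omega$, we have $z_1=1$ and $z_i\ge0$. Moreover $z_i\le\min\{n,3\eta K\}$, and

$$|u_i-\sigma_{K+z_i}|\le\omega,\qquad|v_i-d_{K+z_i}|\le2\omega.\tag{8}$$

*The sums are correct.* For an equation $z_i+z_j=z_l$ of $\mathcal E$, let $\delta:=z_l-z_i-z_j$ be its integer defect. From (C3), (8) and both versions of (2),

$$|z_iz_j\,\bar e-\delta\,\bar d|\le2\eta d_K,\qquad|z_iz_j\,\bar f-\delta\,\hat e|\le2\eta e_K.$$

Here $\bar d,\bar e,\hat e,\bar f$ are averages of the corresponding sequences over indices in $J_K$. An empty average is given the value at $K$. By (a),

$$|z_iz_j\,\bar e/\bar d-\delta|\le3\eta,\qquad|z_iz_j\,\bar f/\hat e-\delta|\le3\eta.$$

By (b), $\bar f/\hat e-\bar e/\bar d\ge1/(2K)$. Subtracting gives

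$$z_iz_j\le12\eta K.\tag{9}$$

Consequently $|\delta|\le3\eta+12\eta(a+2)<1$, so $\delta=0$.

*The products are correct.* Consider an equation $z_iz_j=z_l$. We have just proved its companion $z_i+z_j=z_s$. Applying (9) to the equations for $z_s+z_s$ and $z_l+z_l$ gives $z_s,z_l\le Z:=\sqrt{12\eta K}$. From (C4), (8) and (2),

$$|z_iz_j\,\bar e-z_l\,\hat e|\le e_K/2+10\omega\le\tfrac23\,\bar e,$$

where now $\bar e$ and $\hat e$ are averages of $e$ over indices in $J_K\cap[K,K+Z]$. By (b),
$$|\bar e-\hat e|\le Z\max_{J_K}f\le(a+3)Z\,\bar e/K.$$
Therefore

$$|z_iz_j-z_l|\le\tfrac23+(a+3)Z^2/K=\tfrac23+12\eta(a+3)<1.$$

So $z$ solves $\mathcal E$. Together with Lemma 2.1(i) and $L(0,\cdot)=0$, this proves (i). It also proves (iii) when there is no solution, since then $\bar x_n=0$ and $\varphi_n(0)$ is constant for $n\ge1$.

**Step 5: the run when a solution exists.** By (4) and Lemma 2.1(ii), there is $\lambda>0$ such that $\Lambda_n(\bar x_n)\ge\lambda$ for all large $n$. By (3), at $\bar x_n$ we then have $u_0\ge\lambda$ and $b_n<1$.

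Replacing $\zeta_n$ by $1$ raises $\Lambda_n$ by at least $(1-\zeta_n)(2A_n\lambda/\theta-4m-4)$. It raises the cost to move by at most $(1-\zeta_n)/\beta_{n-1}$. Hence $\zeta_n=1$ for all large $n$, and (ii) follows.

For large $n$, therefore, $\bar x_n$ lies in the polytope $X':=\{x\in X:\zeta=1,\ u_0\ge\lambda\}$. By Lemma 2.2, the restriction of $\varphi_n$ to $X'$ is eventually independent of $n$. The restriction of $\Lambda_n$ is then a fixed continuous function $\Lambda$. By (3), $\Lambda$ is quadratic on each of finitely many polytopes covering $X'$. Let $\Lambda^*$ be its maximum and $S$ its set of maximizers.

We use the error bound of Luo and Sturm [13]. If a quadratic function $g$ has a zero in a polytope, then the distance from a point $x$ of the polytope to the set of such zeros is at most a constant times $|g(x)|^{1/2}$. Apply this to $\Lambda^*-\Lambda$ on the pieces that meet $S$, and use compactness on the others. We get a constant $C$ such that
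$$\operatorname{dist}(x,S)^2\le C(\Lambda^*-\Lambda(x))\qquad\text{on }X'.$$

Let $r_n:=\operatorname{dist}(\bar x_n,S)$. Comparing $\bar x_n$ with a point of $S$ nearest to $\bar x_{n-1}$ gives, for large $n$,

$$\frac{r_n^2}{C}+\frac{\|\bar x_n-\bar x_{n-1}\|^2}{2\beta_{n-1}}\le\frac{r_{n-1}^2}{2\beta_{n-1}}.$$

So eventually $r_n\le r_{n-1}/2$ and $\|\bar x_n-\bar x_{n-1}\|\le r_{n-1}$. Thus $(\bar x_n)_n$ converges. Since $\varphi_n$ is eventually a fixed continuous map on $X'$, claim (iii) follows. □

**Corollary 3.1.** *Assume $(\mathcal P)$ and fix $(\beta_n)_n$. Consider bilinear games with initial points for which the action profiles converge along every run.*

*(i) No algorithm decides whether the leader's selected payoff is positive.*

*(ii) No algorithm returns a rational point at distance less than $1/2$ from a selected action of the leader.*

*(iii) For every computable integer-valued function $T$ of the input, there is an input on which $\bar x_n=\bar x_0$ for all $n\le T$, although $\|\lim_n\bar x_n-\bar x_0\|\ge1$.*

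*Proof.* An algorithm as in (i) or (ii) would decide solvability of normal systems. In case (ii), compare the first coordinate of the output with $1/2$. If (iii) failed for some $T$, then by Theorem 3.1 every solvable system would have a solution below a computable bound. Exhaustive search would then decide solvability. □

Condition $(\mathcal P)$ fails for $\gamma_n=2^n$, and the numbers $\sigma_k$ no longer resemble an arithmetic progression. In this case we do the arithmetic in the exponents. Put
$$P_n(u):=\prod_{j=0}^{n-1}(1+2^ju)^{-1}.$$
The next lemma is proved in the Appendix.

**Lemma 3.1** (on doubling parameters). *Let $\gamma_n=2^n$. There are a constant $C_0>0$ and a rational $\varepsilon_0\in\,]0,1/2[$ with the following property. Suppose that $u\in[0,1]$ satisfies*
$$P_n(u)<\varepsilon_0,\qquad u+\pi_n(u)<\varepsilon_0P_n(u).$$
*Let $k$ attain the minimum defining $\pi_n(u)$, and let $\nu:=n-k$. Then $P_n(u)$ is within a factor $1.01$ of $C_02^{-\nu(\nu-1)/2}$, and $P_n(u)/P_n(2u)$ is within a factor $1.01$ of $2^\nu$.*

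**Theorem 3.2.** *Let $\gamma_n=2^n$. From a normal system $\mathcal E$ one can compute a polynomial game and an initial point, with $X$ a unit cube and $\bar x_0=0$, such that the following holds for every $(\beta_n)_n$ and every run.*

*(i) If $\mathcal E$ has no solution, then $\bar x_n=0$ for all $n$, and the leader's selected payoff is $0$.*

*(ii) If $\mathcal E$ has a solution, then the first coordinate $\zeta_n$ of $\bar x_n$ equals $1$ for all large $n$, and every selected outcome gives the leader a positive payoff.*

*Hence, for polynomial games, no algorithm decides whether the leader's selected payoff is positive, and none locates a selected action of the leader with error less than $1/2$.*

*Proof.* For $i=0,\dots,m$ the leader has a coordinate $u_i\in[0,1]$. The follower has a block $(q_{(i)},y_i,y_i')\in Q\times[0,1]^2$, started at $(q^0,1,1)$. Let

$$F:=\sum_{i=0}^mu_i\Big(c\cdot q_{(i)}-\tfrac12y_i^2-(y_i')^2\Big).$$

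Condition (1) holds on $[0,1]$ because $A_{j+1}=2A_j+1$. So at round $n$ the follower's reply satisfies
$$\ell(q_{(i)})=\pi_n(u_i),\qquad y_i=P_n(u_i),\qquad y_i'=P_n(2u_i).$$

Write $r_i:=y_i/y_i'$. To the equations $z_1=1$, $z_i+z_j=z_l$ and $z_iz_j=z_l$ (with companion $z_i+z_j=z_s$) attach, respectively, the ratios

$$\frac{r_1}{2r_0},\qquad\frac{r_ir_j}{r_0r_l},\qquad\frac{y_iy_j}{y_0y_s}\cdot\frac{r_0}{r_l}.\tag{10}$$

Consider the following conditions.

- For each $i$: $\varepsilon_0-y_i>0$ and $\varepsilon_0y_i-u_i-\ell(q_{(i)})>0$.
- For each $i$: $r_i/r_0>2/3$.
- Each ratio in (10) lies in $]2/3,3/2[$.

Clear denominators and multiply by positive constants. The conditions become $g_1>0,\dots,g_M>0$, where the $g_h$ are rational polynomials bounded above by $1$ on the action sets. Give the leader further coordinates $\zeta,\tau,\xi_1,\dots,\xi_M\in[0,1]$, with $\zeta$ listed first, and let

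$$L:=\zeta H,\qquad H:=\tau^2-\sum_{h=1}^M(g_h-\tau-\xi_h)^2.$$

Suppose that $\Lambda_n(x)>0$. Then $|g_h-\tau-\xi_h|<\tau$, so $g_h>0$ for every $h$. Lemma 3.1 provides integers $\nu_i$, and we put $z_i:=\nu_i-\nu_0$. The second condition gives $z_i\ge0$.

The first two ratios in (10) are within a factor $1.01^6<1.07$ of $2^{z_1-1}$ and $2^{z_i+z_j-z_l}$. These integer exponents must therefore vanish. In particular $z_s=z_i+z_j$ for each companion equation. The third ratio is then within a factor $1.07$ of $2^{z_iz_j-z_l}$, so this exponent vanishes too. Thus $z$ is a solution, and (i) follows from Lemma 2.1(i).

Conversely, let $z$ be a solution and $z_0:=0$. Fix a large $\nu_0$, and at round $n$ take $u_i:=1/A_{n-\nu_0-z_i}$. Then $\pi_n(u_i)=0$ and $u_i\to0$. By formula (12) of the Appendix, $y_i$ and $y_i'$ tend to positive limits, which are less than $\varepsilon_0$ if $\nu_0$ is large.

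So Lemma 3.1 applies for large $n$, and every $g_h$ tends to a positive limit. Take $\tau>0$ below all these limits, $\xi_h=g_h-\tau$ and $\zeta=1$. This gives $\max_X\Lambda_n\ge\tau^2$ for all large $n$.

By Lemma 2.1(ii), eventually $\Lambda_n(\bar x_n)\ge\tau^2/2$. The value $H_n$ of $H$ at $(\bar x_n,\varphi_n(\bar x_n))$ is then also at least $\tau^2/2$. Neither $H$ nor $\varphi_n$ depends on $\zeta$, so $\zeta_n=\min\{1,\zeta_{n-1}+\beta_{n-1}H_n\}$. This equals $1$ for large $n$, which proves (ii). The last assertion follows as in Corollary 3.1. □

**Remark 3.1** (on the payoffs) The leader's gain in the solvable case can be very small. The theorems rule out approximating his *action* and deciding the *sign* of his payoff. They do not rule out approximating his payoff. The follower's payoff cannot be approximated within any fixed error, because adding a large multiple of $\zeta$ to $F$ changes no run.

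## 4 Connections with Tikhonov regularization and finite games

### 4.1 Connections with Tikhonov regularization

In the method of [15], written for maximization, the follower plays the maximizer $\rho_\alpha(x)$ of $F(x,y)-\alpha\|y\|^2$. The leader maximizes $L(x,\rho_\alpha(x))$, and $\alpha\downarrow0$. Let $V(\alpha)$ be the leader's optimal value and $S_\alpha$ the set of optimal pairs $(x,\rho_\alpha(x))$. The following consequence of quantifier elimination is included for comparison.

**Proposition 4.1.** *In a polynomial game, $V^*:=\lim_{\alpha\downarrow0}V(\alpha)$ exists and is an algebraic number computable from the game. One can also compute an algebraic point whose distance from $S_\alpha$ tends to $0$ as $\alpha\downarrow0$.*

*Proof.* The function $V$ and the set $\{(\alpha,x,y):\alpha>0,\ (x,y)\in S_\alpha\}$ are defined by first-order formulas over the reals with rational coefficients. A bounded semialgebraic function of $\alpha>0$ has a limit at $0$. Effective quantifier elimination and sampling [2] compute $V^*$ and an algebraic point $(0,\bar x,\bar y)$ in the closure of that set. The distance from $(\bar x,\bar y)$ to $S_\alpha$ is semialgebraic in $\alpha$ and has lower limit $0$. So it tends to $0$. □

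### 4.2 Connections with finite games

Finite games in mixed strategies are singled out in [4, Remark 3.3] as a setting where the procedure can be implemented. Here $X$ and $Y$ are standard simplices, and $L=x^\top Uy$ and $F=x^\top By$ for rational matrices $U$ and $B$. The best SPNE payoff of the leader can be found in polynomial time [7]. The selected one is much harder to find.

**Theorem 4.1.** *Fix any $(\beta_n)_n$ and $(\gamma_n)_n$, and consider finite games with $\bar y_0$ uniform.*

*(i) Every selected outcome gives the leader the payoff $V^*$ of Proposition 4.1.*

*(ii) For every fixed $\varepsilon\in\,]0,1/2[$, it is NP-hard to distinguish $V^*\ge1-\varepsilon$ from $V^*\le\varepsilon$, even when all entries of $U$ are $0$ or $1$.*

*Proof.* (i) The projection of a vector $v$ on the simplex is the unique point of the simplex of the form $((v_j-\mu)^+)_j$ with $\mu\in\mathbb R$. Fix $x$, and let $g:=B^\top x$ and $p(t):=\operatorname{Proj}_Y(tg)$ for $t>0$. Then $p_j(t)=t(g_j-h(t))^+$, where $\sum_j(g_j-h(t))^+=1/t$. In particular $h$ is increasing.

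For $t'>t$ put $\mu:=t'h(t')-th(t)\ge(t'-t)h(t)$. Then
$$p_j(t')=\big(p_j(t)+(t'-t)g_j-\mu\big)^+.$$
Indeed, this is an identity if $g_j>h(t)$, and both sides vanish otherwise. Hence $p(t')=\operatorname{Proj}_Y(p(t)+(t'-t)g)$.

Since $\bar y_0$ is uniform, $\varphi_1(x)=p(A_1)$. By induction,

$$\varphi_n(x)=\operatorname{Proj}_Y(A_nB^\top x)=\rho_{1/(2A_n)}(x).\tag{11}$$

Claim (i) now follows from Lemma 2.1(ii).

(ii) We may assume that $\varepsilon$ is rational. There are rational constants $0<\chi_0<\chi_1$ such that it is NP-hard to distinguish $\chi\ge\chi_1$ from $\chi\le\chi_0$, where $\chi$ is the largest fraction of the edges of a graph that cross a cut [11].

Given a graph with $M\ge1$ edges and vertices $1,2,\dots$, define matrices $C$ and $D$ with one row for each absolute value in

$$\|Cw\|_1=2M|w_0|+\sum_{\text{edges }ij}|w_i-w_j|,\qquad\|Dw\|_1=\sum_{i\ge1}\frac{\deg i}2\big(|w_i-w_0|+|w_i+w_0|\big).$$

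This is the basic gadget of [10, Section 4.1], written in terms of norms.

For $i\ge1$ write $w_i=w_i'+w_i''$, where $w_i'$ is the truncation of $w_i$ to $[-|w_0|,|w_0|]$. Then $\|Dw\|_1=2M|w_0|+\sum_i(\deg i)|w_i''|$. By convexity, $\sum_{ij}|w_i'-w_j'|\le2\chi M|w_0|$. Also $\sum_{ij}|w_i''-w_j''|\le\sum_i(\deg i)|w_i''|$. Thus
$$\|Cw\|_1\le(1+\chi)\|Dw\|_1.$$
Equality holds when $w_0=1$ and the $w_i=\pm1$ describe a maximum cut.

Replacing one tensor factor at a time gives $\|C^{\otimes r}w\|_1\le(1+\chi)^r\|D^{\otimes r}w\|_1$ for all $w$. Equality holds at the tensor power of the vector just described. Choose a constant $r$ with $((1+\chi_1)/(1+\chi_0))^r\ge\varepsilon^{-2}$. Rename $\varepsilon(1+\chi_0)^{-r}C^{\otimes r}$ as $C$ and $D^{\otimes r}$ as $D$. The two cases become:

- (No) $\|Cw\|_1\le\varepsilon\|Dw\|_1$ for all $w$.
- (Yes) $0<\|Dw\|_1\le\varepsilon\|Cw\|_1$ for some $w$.

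Let $C$ have $N_1$ rows and $D$ have $N_2$ rows. The leader's pure actions are the signed unit coordinate vectors $w$. The follower has the following actions, with payoffs linear in $w$:

- *good* actions with payoffs $\pm(Cw)_i/N_2$, each in $N_2$ copies;
- *bad* actions with payoffs $\pm(Dw)_j$, and $\lceil2N_1N_2/\varepsilon\rceil$ further bad actions with payoff $0$.

The leader receives $1$ if the follower's action is good and $0$ otherwise. This game has polynomial size.

Given $x$ and $n$, let $w$ be $A_n$ times the mean of the leader's mixed action. By (11), each action of the follower has probability $(\text{its payoff at }w-\mu)^+$, for a common $\mu$. Let $G=\Lambda_n(x)$ be the total probability of the good actions.

If $\mu\ge0$, then
$$G\le(\|Cw\|_1-N_2\mu)^+,\qquad1-G\ge(\|Dw\|_1-N_2\mu)^+.$$
If $\mu<0$, then
$$G\le\|Cw\|_1+2N_1N_2|\mu|,\qquad1-G\ge\|Dw\|_1+2N_1N_2|\mu|/\varepsilon.$$
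In case (No), both alternatives give $G\le\varepsilon(1-G)$. So $V^*\le\varepsilon$.

In case (Yes), scale the witness $w$ so that $\|Cw\|_1+\|Dw\|_1=1$. For large $n$, the vector $w/A_n$ is the mean of a mixed action. For that action $\mu=0$ and $G=\|Cw\|_1\ge1-\varepsilon$. So $V^*\ge1-\varepsilon$. □

For payoffs in $[0,1]$, the constant answer $1/2$ has error at most $1/2$. By Theorem 4.1, no polynomial-time algorithm achieves a smaller constant unless P = NP. The same bound applies to the selection of [15].

## 5 Conclusion

The existence theorem of [4] cannot be upgraded to an algorithm for either of the parameter sequences used there. Under $(\mathcal P)$ this is so already for bilinear games in which play converges. The obstruction is the trace that the discrete revisions leave in the follower's strategy. On a simplex with uniform initial point the trace disappears, and the leader's selected payoff becomes computable, though NP-hard to approximate.

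Three questions remain open here. Is the selection decidable for bilinear games when $\gamma_n=2^n$? Does some faster sequence make it decidable for all polynomial games? Can the leader's selected payoff be approximated in every polynomial game under $(\mathcal P)$?

## Appendix

**Proof of Lemma 2.2** The case $u=0$ is immediate, so let $u>0$ and $t_n:=A_nu$. We first run the iteration on the larger set $W:=\{q:q_2\ge0,\ q_2\ge q_1\}$. Its outer normals are $(0,-1,0)$ and $(1,-1,0)$.

As long as $t_n\le1$, the iterate is $(2t_n-2,0,t_n)$. There $\ell$ takes the value $1-t_n=\pi_n(u)$.

Let $k$ be the last index with $t_k\le1$. Put $\alpha:=1-t_k$, $\alpha':=t_{k+1}-1$ and $\delta:=\min\{\alpha,\alpha'\}$. Then $\pi_n(u)=\delta$ for all $n>k$. At step $k+1$, the first two coordinates of the point to be projected are

$$(2\alpha',-\alpha-\alpha')=\begin{cases}2\alpha'(1,-1)+(\alpha-\alpha')(0,-1),&\text{if }\alpha'\le\alpha,\\[2pt] \frac{\alpha'-\alpha}2(1,1)+\frac{3\alpha'+\alpha}2(1,-1),&\text{if }\alpha'>\alpha.\end{cases}$$

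In both cases they project to $\frac{\alpha'-\delta}2(1,1)$. Since $(2,-1)=\frac12(1,1)+\frac32(1,-1)$, the iterate for every $n>k$ is $p(t_n)$, where

$$p(t):=\Big(\frac{t-1-\delta}2,\ \frac{t-1-\delta}2,\ t\Big),\qquad\ell(p(t))=\delta.$$

We have $c\cdot p(t)\le4$ exactly when $t\le t^*:=3+\delta/3$, and $t_{k+1}\le3\le t^*$ by (1). As long as $t_n\le t^*$, all the points above lie in $Q$. They are therefore also the iterates on $Q$.

Consider the step with $t_{n-1}\le t^*<t_n$. The point $q^{n-1}+(t^*-t_{n-1})c$ projects to $p(t^*)\in Q$. The remaining vector $(t_n-t^*)c$ is normal to $Q$ at $p(t^*)$. Hence $q^n=p(t^*)$, and the iteration stays there. As $t^*<4$, both claims follow. □

**Verification of $(\mathcal P)$** For $\gamma_n=n+1$,
$$\sigma_k=\frac2{k(k+1)},\qquad f_k=\frac{48}{k(k+1)(k+2)(k+3)(k+4)},$$
so $(\mathcal P)$ holds with $a=2$.

More generally, let $\gamma_n$ be $(n+1)^p$ with $p>0$, or a positive polynomial of degree $p\ge1$, and put $a:=p+1$. By the Euler–Maclaurin formula, $A_k$ is a positive multiple of $k^a$, plus a finite combination of lower powers of $k$, plus $O(k^{a-4})$.

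Hence $\sigma_k$ is a positive multiple of $k^{-a}$, plus a finite combination of powers $k^{-b}$ with $b>a$, plus $O(k^{-a-4})$. The third difference of $k^{-b}$, with our sign convention, is asymptotic to $b(b+1)(b+2)k^{-b-3}$. This gives $(\mathcal P)$. □

**Proof of Lemma 3.1** Write $y:=P_n(u)$ and $\rho:=2^ku$. Since $A_k=2^k-1$, we have
$$|\rho-1|\le u+\pi_n(u)<\varepsilon_0y.$$
Splitting the product at $j=k$ gives

$$\frac1y=\rho^\nu\,2^{\nu(\nu-1)/2}\prod_{j=1}^k(1+\rho2^{-j})\prod_{j=0}^{\nu-1}(1+\rho^{-1}2^{-j}),\qquad\frac{P_n(u)}{P_n(2u)}=\frac{1+\rho2^\nu}{1+u}.\tag{12}$$

Let $\varepsilon_0\to0$. The following limits are uniform over all $n$ and $u$ satisfying the hypotheses.

First, $\rho\to1$ and $u\to0$, so $k\to\infty$. Next, $1/\varepsilon_0<1/y\le\prod_{j=-\infty}^{\nu-1}(1+2^{j+1})$, so $\nu\to\infty$. Finally, $y\le(1+\rho)^{-\nu}\le(2/3)^\nu$. Hence $\nu|\rho-1|\le\varepsilon_0\nu(2/3)^\nu\to0$, and so $\rho^\nu\to1$.

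By (12), both estimates of the lemma hold for small $\varepsilon_0$, with $C_0^{-1}=2\prod_{j\ge1}(1+2^{-j})^2$. □

## References

[1] G.P. Andrade, R. Frongillo, and G. Piliouras. "No-regret learning in games is Turing complete". In: *Proc. ACM Conference on Economics and Computation* (2023).

[2] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. 2nd ed. Springer, 2006.

[3] J. Bolte, Q.-T. Le, E. Pauwels, and S. Vaiter. "Geometric and computational hardness of bilevel programming". arXiv:2407.12372 (2024).

[4] F. Caruso, M.C. Ceparano, and J. Morgan. "Subgame perfect Nash equilibrium: a learning approach via costs to move". CSEF Working Paper 476, version of July 2018.

[5] F. Caruso, M.C. Ceparano, and J. Morgan. "On construction of subgame perfect Nash equilibria in Stackelberg games". CSEF Working Paper 636, version of July 2023.

[6] F. Caruso, M.B. Lignola, and J. Morgan. "Regularization and approximation methods in Stackelberg games and bilevel optimization". CSEF Working Paper 541, version of September 2020.

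[7] V. Conitzer and T. Sandholm. "Computing the optimal strategy to commit to". In: *Proc. ACM Conference on Electronic Commerce* (2006), pp. 82–90.

[8] J. Fearnley and R. Savani. "The complexity of the simplex method". In: *Proc. STOC* (2015). arXiv:1404.0605.

[9] P.W. Goldberg, C.H. Papadimitriou, and R. Savani. "The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions". In: *ACM Trans Econ Comput* 1 (2013).

[10] A. Gupta, K. Talwar, and D. Witmer. "Sparsest cut on bounded treewidth graphs: algorithms and hardness results". In: *Proc. STOC* (2013). arXiv:1305.1347.

[11] J. Håstad. "Some optimal inapproximability results". In: *J ACM* 48 (2001), pp. 798–859.

[12] P. Hieronymi. "Defining the set of integers in expansions of the real field by a closed discrete set". In: *Proc Amer Math Soc* 138 (2010), pp. 2163–2168.

[13] Z.-Q. Luo and J.F. Sturm. "Error bounds for quadratic systems". In: *High Performance Optimization*. Kluwer, 2000, pp. 383–404.

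[14] Y. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

[15] J. Morgan and F. Patrone. "Stackelberg problems: subgame perfect equilibria via Tikhonov regularization". In: *Advances in Dynamic Games*. Birkhäuser, 2006, pp. 209–221.

[16] H. Pasten, T. Pheidas, and X. Vidaux. "A survey on Büchi's problem: new presentations and open problems". In: *J Math Sci* 171 (2010), pp. 765–781.

[17] A. Sinha. "Stackelberg games with convex risk measures". arXiv:2611.28974 (2026).
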